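\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\cU}{\mathcal{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Emin}{\mathcal{E}_{\min}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{algorithm}{Algorithm}

\begin{document}

\title{A Short Proof for Robust Optimization\\ with Variable-Sized Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In robust optimization with variable-sized uncertainty, one looks for a smallest
set of solutions that contains a min-max optimum for every scaling of a given
uncertainty set. Chassein and Goerigk showed that if this set has $K$ elements,
then $O(K)$ weighted sum problems suffice to find it. The usual analysis counts
these problems by what their answers reveal, and needs either a stronger solver
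or a second argument to deal with ties.

In this paper we count them by where their weights lie. This gives a short proof
in which ties play no role, and the bound $2K+1$, which is best possible for a
solver that breaks ties arbitrarily. We also derive the known bounds on $K$ for
shortest paths in series-parallel and layered graphs from a single node
elimination step.
\end{abstract}

\section{Introduction}

Min-max robustness is a standard way to treat uncertain costs in combinatorial
optimization (see the book \cite{KY97} or the survey \cite{ABV09}). The nominal
problem
\[ (\mathsf{P}) \qquad \min\ \{ \hat{c}^t x : x \in \X \subseteq \{0,1\}^n \} \]
is replaced by
\[ \min_{x\in\X} \max_{c\in\cU} c^t x , \]
where $\cU$ is a set of cost scenarios. Chassein and Goerigk \cite{CG16} fix only
the shape of $\cU$, and ask for a smallest set of solutions that serves all its
sizes. Their main general result \cite[Lemma~1 and Theorem~2]{CG16} says that
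such a set corresponds to the vertices of a polyhedron in the plane, and that it
can be computed with $O(K)$ calls to a weighted sum solver, where $K$ is the
number of vertices.

The method behind this result is known as the Eisner--Severance method
\cite{ES76} or as dichotomic search \cite{AN79}. An early analysis is due to
Gusfield \cite{Gus80}, and the history is told in \cite[Section~3.1]{NRTW25}. The
usual argument is that every call discovers a vertex or confirms an edge. This
fails if the solver returns a point in the middle of an edge. One can exclude
such answers by optimizing lexicographically. Otherwise, one shows separately
that at most one such point is found per edge, and filters these points out at
the end (see \cite[Section~5.2]{BEMM17} for both variants). The survey
\cite{NRTW25} records $2K-1$ calls in the first case and up to roughly $3K$ in
the second. In \cite{CG16} the additional argument is left to a remark, the proof
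assumes that such points do not exist, and a sufficiently small weight is needed
to start the search at a vertex.

In this paper we give a proof that never asks whether an answer is a vertex. The
range of weights consists of $K$ intervals, and we show that the interior of each
is tested at most once. Together with the $K+1$ endpoints, this makes at most
$2K+1$ calls. The reason is that a nonnegative affine function on an interval
cannot have an interior zero unless it vanishes identically, and the same fact
shows that the output is smallest possible. We need no tie-breaking rule, no
small weight, no count of points on edges, and no convex hull computation. The
proof is given in Sections~\ref{sec:par} and~\ref{sec:alg}.

What we offer is the analysis, as the ingredients of the procedure are known. It
is the Eisner--Severance recursion, stopped only by the two endpoint tests that
appear in the approximation algorithm of Bazgan et al.\ \cite{BHRTV22}. A
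version that keeps track of intervals of optimality is also described in
\cite{KBR07}. Charging work to the faces of a polyhedron is a familiar idea as
well; it underlies the usual argument, and is used for more than two objectives
in \cite{BM15}.

Section~\ref{sec:box} gives short proofs of the two bounds on $K$ for shortest
paths in \cite[Theorems~9 and~10]{CG16}. Section~\ref{sec:con} concludes.

\section{Min-Max Problems with Variable-Sized Uncertainty}

Let $\X \neq \emptyset$ and $\hat{c}\ge 0$, and let $B\subseteq\R^n$ be a convex
set with $0\in B$ over which the maxima below are attained. For $\lambda\ge0$,
the uncertainty set $\cU_\lambda=\{\hat{c}\}+\lambda B$ leads to the problem
\[ \min_{x\in\X}\max_{c\in\cU_\lambda} c^tx
   \;=\; \min_{x\in\X}\ f_1(x)+\lambda f_2(x), \tag{$\mathsf{P}(\lambda)$} \]
where $f_1(x)=\hat{c}^tx$ and $f_2(x)=\max_{c\in B}c^tx$. We call a subset of $\X$
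a \emph{cover} if it contains an optimal solution of $\mathsf{P}(\lambda)$ for
every $\lambda\ge0$. The \emph{variable-sized robust problem} asks for a smallest
cover.

Write $F(x)=(f_1(x),f_2(x))$ and $\mathcal{V}=\operatorname{conv}F(\X)+\R^2_+$.
As in \cite{CG16}, let $\Emin$ consist of one solution $x$ with $F(x)=v$ for each
vertex $v$ of $\mathcal{V}$.

\subsection{Relation to Parametric Optimization}
\label{sec:par}

We divide the objective by $1+\lambda$ and substitute $\mu=\lambda/(1+\lambda)$.
This turns $\mathsf{P}(\lambda)$ into the weighted sum problem
\[ \min_{x\in\X}\ g_x(\mu), \qquad g_x(\mu)=(1-\mu)f_1(x)+\mu f_2(x),
   \tag{$\mathsf{W}(\mu)$} \]
with $\mu\in[0,1)$. We also allow $\mu=1$, which minimizes $f_2$. The set
\[ I(x)=\{\mu\in[0,1] : g_x(\mu)\le g_y(\mu) \text{ for all } y\in\X\} \]
of weights at which $x$ is optimal is defined by linear inequalities. It is
therefore a closed interval, possibly empty. If it has positive length, we call
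it a \emph{piece}, and $x$ a \emph{representative} of this piece. Let $K$ be the
number of distinct pieces. The following facts are standard.

\begin{lemma}\label{lem:pieces}
\leavevmode
\begin{enumerate}
\item[(i)] If $y$ is optimal at an interior point of a piece $I(x)$, then
$F(y)=F(x)$. In particular, $I(y)=I(x)$.
\item[(ii)] The pieces subdivide $[0,1]$, and one representative of each piece
gives a smallest cover. The set $\Emin$ is of this form, so $K=|\Emin|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The affine function $g_y-g_x$ is nonnegative on $I(x)$ and has an interior
zero. Hence it is identically zero.

(ii) As $\X$ is finite, the union of the pieces misses only finitely many points
of $[0,1]$. Being closed, it misses none. So one representative per piece gives a
cover. By (i), distinct pieces have disjoint interiors, and every cover contains
a representative of each.

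Finally, a point of a polyhedron in the plane is a vertex if and only if the cone
of linear objectives minimized there is two-dimensional. For
$F(x)\in\mathcal{V}$, this cone is generated by the vectors $(1-\mu,\mu)$ with
$\mu\in I(x)$. Thus $F(x)$ is a vertex if and only if $I(x)$ is a piece, and by
(i) this correspondence is one-to-one.
\end{proof}

\subsection{Computing a Smallest Cover}
\label{sec:alg}

To \emph{test} a weight $\mu$ means to compute an arbitrary optimal solution $z$
of $\mathsf{W}(\mu)$, together with $F(z)$. Let $T$ bound the time for a test,
where arithmetic operations take unit time. We test $0$ and $1$, obtain solutions
$x_0$ and $x_1$, and call SPLIT$(0,x_0,1,x_1)$.

\begin{algorithm} SPLIT$(a,x,b,y)$

\smallskip\noindent
\textbf{Input:} Weights $a<b$, a solution $x$ optimal at $a$, and a solution $y$
optimal at $b$\\
\textbf{Output:} A list of solutions

\smallskip\noindent
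\begin{tabular}{rl}
1 & \textbf{if} $g_x(b)=g_y(b)$ \textbf{then return} $(x)$\\
2 & \textbf{if} $g_x(a)=g_y(a)$ \textbf{then return} $(y)$\\
3 & Test the weight $\mu$ with $g_x(\mu)=g_y(\mu)$, and let $z$ be the answer\\
4 & \textbf{return} SPLIT$(a,x,\mu,z)$ followed by SPLIT$(\mu,z,b,y)$
\end{tabular}
\end{algorithm}

\noindent
In the resulting list, we skip every entry that has the same value of $F$ as its
predecessor.

\begin{theorem}\label{thm:main}
The procedure finds a smallest cover with at most $2K+1$ tests. In particular, it
solves the variable-sized robust problem in time $O(|\Emin|\,T)$.
\end{theorem}

\begin{proof}
If line~3 is reached, then $g_x(a)<g_y(a)$ and $g_x(b)>g_y(b)$, so $\mu$ exists
and $a<\mu<b$. The procedure thus keeps subdividing $[0,1]$: the weight $\mu$ is
new, and $a$ and $b$ are its neighbors among the weights tested before.

Suppose that $\mu$ is the second weight tested in the interior of some piece.
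Then one of its neighbors, by symmetry $a$, lies in this interior too. By
Lemma~\ref{lem:pieces}(i), the same solutions are optimal at $a$ and at $\mu$.
But $x$ is optimal at $a$ and $y$ is not, whereas at $\mu$ they have the same
value. This is a contradiction. So there is at most one test in each of the $K$
interiors, and at most one at each of the $K+1$ endpoints. Each test causes only
a constant amount of further work.

A solution returned in line~1 or~2 is optimal at both $a$ and $b$, so it
represents a piece containing $[a,b]$. These intervals $[a,b]$ fill $[0,1]$ from
left to right. Hence the list represents all pieces in their order, and skipping
repetitions leaves one representative of each. By Lemma~\ref{lem:pieces}(ii),
this is a smallest cover.
\end{proof}

The two remarks below concern the statement of the theorem. They are not needed
for its proof.

\medskip\noindent
\textbf{Remark} (the meaning of $T$): In \cite{CG16}, $T$ is introduced as the
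time for the nominal problem, and the proof counts each weighted sum problem as a
nominal one. For a hyperbox $B=\prod_i[-d_i,d_i]$ the two agree, since
$\mathsf{W}(\mu)$ is problem $(\mathsf{P})$ with costs $(1-\mu)\hat{c}+\mu d$.
For general $B$, the bound is false with the nominal time unless
$\mathsf{P}=\mathsf{NP}$, so $T$ has to be read as above. Indeed, given positive
integers $a_1,\dots,a_m$, let
\[ \X=\{x\in\{0,1\}^{2m} : x_{2i-1}+x_{2i}=1 \text{ for } i=1,\dots,m\}, \]
$\hat{c}=(1,\dots,1)$, and $B=\operatorname{conv}\{-v,v\}$ with
$v=(a_1,-a_1,\dots,a_m,-a_m)$. Linear objectives can be minimized over $\X$ in
linear time, and $K=1$ because $f_1$ is constant. But the single solution in a
smallest cover minimizes $|v^tx|$, and so decides the $\mathsf{NP}$-complete
partition problem \cite{Kar72}.

\medskip\noindent
\textbf{Remark} (the number of tests): No deterministic method that learns about
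the instance only through tests can guarantee fewer than $2K+1$ of them. Every
finite nonempty subset of $\R^2_+$ occurs as $F(\X)$, with unit vectors as
solutions and a hyperbox as $B$. So take an instance with positive objective
values and $K$ pieces. For each endpoint $p$, add a solution $z_p$ whose line
touches the graph of $\min_x g_x$ from above only at $p$, and let the solver
answer $z_p$ at $p$. The method must test the interior of each piece to obtain a
representative. It must also test each endpoint $p$. Otherwise we add a solution
with values $F(z_p)-(\varepsilon,\varepsilon)$. For small $\varepsilon>0$ all
answers remain valid, but the output contains no solution that is optimal
near~$p$.

\subsection{Size Bounds for Hyperboxes}
\label{sec:box}

Let $B=\prod_i[-d_i,d_i]$, and let $\X$ be the set of $s$-$t$ paths in an acyclic
directed graph $G$, which may have parallel arcs. Then $\mathsf{W}(\mu)$ is a
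shortest path problem whose arc costs are affine in $\mu$. We call a nonempty set
of parallel arcs a \emph{bundle}. The next lemma is the well-known count of
breakpoints in a sum. It is the series case in \cite[Theorem~9]{CG16}; see also
\cite{Gus80,HY21}.

\begin{lemma}\label{lem:bundle}
Consider a bundle of $p$ arcs from $u$ to $v$ and a bundle of $q$ arcs from $v$
to $u'$. Among the $pq$ paths they form, there are at most $p+q-1$ that include
a cheapest one for every $\mu\in[0,1]$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:pieces} to each bundle on its own. Their pieces are
separated by at most $p-1$ and $q-1$ points, respectively. Together these points
cut $[0,1]$ into at most $p+q-1$ intervals, on each of which one pair of arcs is
cheapest throughout.
\end{proof}

To \emph{eliminate} a node $v\neq s,t$, we insert these paths as new arcs, for
every predecessor $u$ and successor $u'$ of $v$, and then delete $v$. The
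distance from $s$ to $t$ does not change for any $\mu$, and every arc stands for
a path of $G$. Once only $s$ and $t$ are left, the remaining arcs therefore
describe a cover, and their number is an upper bound on $K$.

\paragraph{Application to series-parallel graphs.}
These are the graphs built from single arcs by series and parallel compositions.
We eliminate nodes in the order of the classical series-parallel reduction
\cite{VTL82}. Parallel compositions then need no treatment at all.

\begin{theorem}\label{thm:sp}
If $G$ is series-parallel with $N$ nodes and $M$ arcs, then $K\le M-N+2$, and a
smallest cover can be found in polynomial time.
\end{theorem}

\begin{proof}
If $N>2$, take an innermost series composition. It joins two bundles at a node
$v$ that meets no other arcs. Eliminating $v$ replaces them by one bundle, so the
graph stays series-parallel. It loses one node and, by Lemma~\ref{lem:bundle}, at
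least one arc. After $N-2$ such steps, at most $M-(N-2)$ arcs remain. The running
time follows from Theorem~\ref{thm:main}.
\end{proof}

\paragraph{Application to layered graphs.}
Here $\ell$ layers of $w$ nodes each lie between $s$ and $t$, and all arcs lead
from one level to the next. The argument is the halving recursion of
\cite{Gus80} and \cite[Theorem~10]{CG16}, read from the bottom up.

\begin{theorem}\label{thm:layer}
If $G$ has $\ell$ layers of width $w$, then
$K\le(2w)^{\lceil\log_2(\ell+1)\rceil}$.
\end{theorem}

\begin{proof}
Eliminate all nodes in layers $1,3,5,\dots$, which leaves $\lfloor \ell/2\rfloor$
layers. If all bundles had at most $m$ arcs, they now have at most
$w(2m-1)\le 2wm$. We start with $m=1$, and after $\lceil\log_2(\ell+1)\rceil$
rounds only a bundle from $s$ to $t$ is left.
\end{proof}

\section{Conclusion and Outlook}
\label{sec:con}

Counting tests by the position of their weights proves the theorem of Chassein
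and Goerigk without any distinction between extreme and non-extreme answers. It
also gives the exact worst-case number of tests for a solver that breaks ties
arbitrarily.

The argument depends on the objective value of each solution being affine in the
size of the uncertainty set. This fails for min-max regret, where a solution can
lose optimality and regain it later \cite[Section~3.1]{CG16}. It would be
interesting to find a comparably short count in that setting.

\end{document}
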